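# When Label-Free Multiple Imputation Fails: Sharp Large-Sample Risk Ratios for Gaussian Logistic Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiple imputation that ignores the response biases logistic coefficients, yet in recent experiments it classified as well as the Bayes rule and the Pattern-by-Pattern strategy (PbP). We determine how far this finding extends, in the limit of infinitely many observations and imputations, with missing entries drawn from their exact conditional law. Consider a logistic model with Gaussian inputs missing completely at random. Let $q$ be the probability of the rarer class and $t=\Phi^{-1}(1-q)$. We prove that, as the Bayes risk tends to zero, the worst-case ratio of the misclassification risk to the Bayes risk tends to
$$c(q)=1+\max\{1,\ t\varphi(t)/q\}.$$
If $q=1/2$ or $q\le 0.078$, this is the exact worst-case ratio without any restriction on the Bayes risk. It equals $2$ for balanced classes and grows like $2\log(1/q)$ for rare outcomes. Under Gaussian Pattern Mixture Models, the limiting PbP classifier stays within a factor $2$ of the Bayes risk at every prevalence, whereas label-free imputation can have risk arbitrarily close to $1$ while the Bayes risk is arbitrarily close to $0$.

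## 1. Introduction

A logistic classifier that is trained and deployed on incomplete data needs a rule for every missingness pattern. The *Pattern-by-Pattern* strategy (PbP) fits one regression per pattern. *Multiple imputation* instead fills the gaps at random several times, fits a regression to each completed dataset, and averages the predictions. The labels are unavailable at test time, so it is tempting to leave them out of the imputation model altogether. We call this variant *label-free*.

Muller et al. (2025) compare these approaches. They prove that, under a Gaussian Pattern Mixture Model (GPMM), the Bayes probability on each pattern is uniformly close to a logistic function. They have no corresponding theorem for multiple imputation, but their experiment with Gaussian inputs missing completely at random (MCAR) suggests one. There, the MICE algorithm (van Buuren & Groothuis-Oudshoorn, 2011) needs the labels to recover the Bayes probabilities, but reaches the Bayes classification error without them. Its excess error is $0.001$ with $50{,}000$ observations.

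There is a plausible explanation. Omitting the labels shrinks the coefficients, and multiplying all coefficients by a positive constant does not change a classifier. If this explanation held in general, a single pooled regression would classify as well as the $2^d$ regressions of PbP. We therefore ask how much classification accuracy can be lost by leaving the labels out of the imputation.

**Contributions.** We study label-free imputation with an exact imputation model, in the limit of infinitely many observations and imputations. Write $R^{\rm MI}$ for its misclassification risk and $R^\star$ for the Bayes risk on incomplete inputs. For logistic models with Gaussian MCAR inputs, our main result is
$$R^{\rm MI}\le c(q)R^\star+C(R^\star)^2,$$
where $C$ is an absolute constant. It holds for every dimension, covariance matrix, coefficient vector and pattern distribution. The quadratic term can be dropped if $q=1/2$ or $q\le0.078$. For every $q$, a matching lower bound with two inputs shows that $c(q)$ cannot be reduced.

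In the same MCAR setting, we show that label-free imputation detects a vanishing fraction of a rare class once a relevant input can be missing, and we give an example where it is worse than a coin flip. Under GPMM, we prove that the limiting PbP classifier has risk at most $2R^\star$, and that no comparable guarantee exists for label-free imputation.

**Outline.** Section 2 defines the procedures. Section 3 treats Gaussian MCAR inputs and Section 4 treats GPMM. The proofs are in Appendix A.

**Related work.** The bias caused by omitting the response from stochastic imputation is well documented (Little, 1992; Moons et al., 2006). D'Agostino McGowan et al. (2024) compute it in a linear model, and the starting point of Proposition 3.3 is a multivariate form of their covariance calculation. Manski et al. (2021) describe a related shrinkage of conditional means, and Sisk et al. (2023) study the effect on prediction by simulation. To our knowledge, no worst-case comparison with the Bayes classification risk was known.

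Josse et al. (2024) show that multiple imputation at test time is consistent for data missing at random when the complete-data regression function is available. Reyero Lobo et al. (2024) give negative results for constant imputation, Verchand & Montanari (2024) analyze single imputation in high dimension, and Ray Choudhury et al. (2026) obtain minimax rates for estimating logistic coefficients under MCAR.

Our bounds have the form of the nearest-neighbor bound of Cover & Hart (1967). Using Gaussian integration by parts to identify the direction of a misspecified fit goes back to Brillinger (1982); see also Li & Duan (1989). Under adversarial label noise, logistic regression admits no constant-factor guarantee even for Gaussian inputs (Diakonikolas et al., 2020). Our upper bounds rely on the particular noise that imputation creates.

## 2. Problem Setting

Let $X\in\mathbb R^d$ be the input and $Y\in\{0,1\}$ the response. We write $\sigma(x)=1/(1+e^{-x})$, denote by $\varphi$ and $\Phi$ the standard normal density and distribution function, and set $\bar\Phi=1-\Phi$.

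**Missing data.** The mask $M\in\{0,1\}^d$ has $M_j=1$ when $X_j$ is missing. The observed and missing indices of a pattern $m$ are $obs(m)$ and $mis(m)$. We only consider patterns of positive probability.

**Supervised learning.** A classifier $g$ is a function of $(X_{obs(M)},M)$. Its risk is $R=\mathbb P[g\ne Y]$, and its risk on pattern $m$ is $R_m=\mathbb P[g\neq Y\mid M=m]$. The Bayes probability is $\eta_m^\star(x)=\mathbb P[Y=1\mid X_{obs(m)}=x,M=m]$. Every probability predictor $\eta$ defines the classifier $\mathbf 1\{\eta\ge1/2\}$. In particular, $\eta^\star$ defines the Bayes classifier $g^\star$, with risk $R^\star$.

**Pattern-by-Pattern.** On pattern $m$, the limiting PbP predictor minimizes the expected logistic loss, given $M=m$, over affine functions of $X_{obs(m)}$. Its risk is $R^{\rm PbP}$.

**Label-free multiple imputation.** The imputed input $X^\circ$ keeps the observed entries of $X$. Its other entries are drawn afresh from the law of $X_{mis(M)}$ given $(X_{obs(M)},M)$. Let $(b_0,b)$ minimize the expected logistic loss of $b_0+b^\top X^\circ$ for the response $Y$, and set
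$$\eta^{\rm MI}_m(x)=\mathbb E\big[\sigma(b_0+b^\top X^\circ)\mid X_{obs(m)}=x,\ M=m\big].\tag{1}$$
The associated classifier is $g^{\rm MI}$, with risk $R^{\rm MI}$.

In the models below the expected losses are strictly convex and coercive, so the empirical fits converge to their minimizers (Haberman, 1989). Hence (1) is the limit of the procedure `MICE.K.IMP` of Muller et al. (2025), run with an exact imputation model, as the sample size and then the number $K$ of imputations tend to infinity.

If the training imputations were also conditioned on $Y$, then $(X^\circ,Y)$ would have the law of $(X,Y)$. In a logistic model, (1) would then equal $\eta_m^\star$. The gap $R^{\rm MI}-R^\star$ is therefore entirely due to the omitted labels.

## 3. Risk of Label-Free Imputation under MCAR

### 3.1. The Limiting Classifier

**Assumption 3.1 (Logistic model).** For some $\beta_0^\star\in\mathbb R$ and $\beta^\star\neq0$, we have $\mathbb P[Y=1\mid X,M]=\sigma(\beta_0^\star+\beta^{\star\top}X)$.

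**Assumption 3.2 (Gaussian MCAR).** $X\sim\mathcal N(\mu,\Sigma)$ with $\Sigma$ positive definite, and $M$ is independent of $X$.

The components of $M$ may be arbitrarily dependent. After exchanging the labels if necessary, let
$$q=\mathbb P[Y=1]\le\tfrac12,\qquad t=\bar\Phi^{-1}(q)\ge0 .$$
Set $G=\Sigma^{-1/2}(X-\mu)$, and let $P_m$ be the orthogonal projection onto the span of the columns of $\Sigma^{1/2}$ indexed by $obs(m)$. Observing $X_{obs(m)}$ is equivalent to observing $P_mG$. The model can be written as
$$\mathbb P[Y=1\mid X]=\sigma\Big(\frac{\langle u,G\rangle-\tau}{s}\Big),\qquad \|u\|=1,\quad s>0,\quad \tau\ge0,$$
where $s$ is the noise level. Finally, define
$$w=\mathbb E[P_M]\,u,\qquad\rho=\|w\|\le1 .$$

**Proposition 3.3.** *Suppose Assumptions 3.1 and 3.2 hold. If $\rho=0$, then $g^{\rm MI}=g^\star$ is constant. Otherwise, let $v=w/\rho$. There exists $\tau^\circ$ with $t\le\tau\le\tau^\circ\le\tau/\rho$ such that, on every pattern $m$,*
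$$g^\star=\mathbf 1\{\langle P_mu,G\rangle\ge\tau\},\qquad g^{\rm MI}=\mathbf 1\{\langle P_mv,G\rangle\ge\tau^\circ\}.$$

The proof is in Appendix A.1. Omitting the labels has two effects: it rotates the direction from $u$ to $v$, and it raises the threshold from $\tau$ to $\tau^\circ$. Both affect test points with no missing entry.

The threshold effect disappears when $q=1/2$. The rotation disappears when $u$ is an eigenvector of $\mathbb E[P_M]$, for instance with independent inputs and equal missing rates. When both conditions hold, $g^{\rm MI}$ is Bayes optimal. The MCAR experiment of Muller et al. (2025) has balanced classes and a single coefficient vector, so it measures only the rotation of that vector.

### 3.2. The Sharp Risk Ratio

Define
$$H(t)=\frac{t\varphi(t)}{\bar\Phi(t)},\qquad c(q)=1+\max\{1,H(t)\},\qquad q_0=\bar\Phi(\sqrt2)\approx0.0786 .$$

**Theorem 3.4.** *Suppose Assumptions 3.1 and 3.2 hold.*

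*(i) If $q=1/2$ or $q\le q_0$, then $R^{\rm MI}\le c(q)R^\star$.*

*(ii) There is an absolute constant $C$ such that $R^{\rm MI}\le c(q)R^\star+C(R^\star)^2$ for every $q\in(0,1/2]$.*

**Theorem 3.5.** *For every $q\in(0,1/2]$, there is a sequence of models of prevalence $q$, satisfying Assumptions 3.1 and 3.2, along which*
$$R^\star\to0\qquad\text{and}\qquad R^{\rm MI}/R^\star\to c(q).$$
*One can take $d=2$, with the two inputs missing independently and with equal probability.*

The proofs are in Appendices A.2 and A.3. The function $H$ is increasing and equals $1$ at $t_c\approx0.752$, that is, at $q_c\approx0.226$. Above this prevalence, the extremal examples use the rotation. Below it, they use the threshold shift, and $c(q)\sim2\log(1/q)$ as $q\to0$.

| $q$ | $q_c$ to $0.5$ | $0.1$ | $0.05$ | $0.01$ | $0.001$ |
|---|---|---|---|---|---|
| $c(q)$ | $2$ | $3.25$ | $4.39$ | $7.20$ | $11.4$ |

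The extremal models have a strong signal and few missing values, so their absolute risks are small. For $q=1/2$ and for $q<q_c$, PbP is exactly Bayes optimal in them.

The lower bound also applies to two variants tested by Muller et al. (2025). It holds for every fixed number $K$ of imputations, since its proof only counts excess errors on complete test points. It also holds when the mask is added to the regressors. Indeed, $M$ is independent of $Y$ and also of $X^\circ$, so the additional score equations are solved by zero mask coefficients.

### 3.3. Rare Outcomes

The failure for rare outcomes is not limited to specially chosen models.

**Theorem 3.6.** *Suppose Assumptions 3.1 and 3.2 hold and $q<1/2$. Then*
$$\mathbb P[g^{\rm MI}=1\mid Y=1]\le2\exp\Big(-\tfrac12\big((1-\rho)t-1/t\big)_+^2\Big).$$
*Moreover, $\rho<1$ whenever some input with a nonzero coefficient is missing with positive probability.*

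The proof is in Appendix A.4. The number $\rho$ depends only on $\Sigma$, the law of $M$ and the direction of $\beta^\star$. If these are fixed and $q\to0$, the fraction of positive cases detected is at most $q^{(1-\rho)^2+o(1)}$, uniformly in the noise level $s$. By contrast, at any fixed $q$, the fraction of fully observed positive cases detected by PbP tends to one as $s\to0$.

### 3.4. Illustrations in Two and Three Dimensions

**An irrelevant input.** Let $X_1,X_2$ be standard normal with correlation $\cos\theta$, where $0<\theta<\pi/2$. Let each be missing independently with probability $p$, and let $\mathbb P[Y=1\mid X]=\sigma(X_1/s)$. Although $X_2$ has coefficient zero, label-free imputation gives it weight. The direction is rotated by the angle $\alpha$ given by
$$\tan\alpha=\frac{p\sin\theta\cos\theta}{1+p\cos^2\theta}\tag{2}$$
(see Appendix A.3). Only the complete pattern is affected, and as $s\to0$,
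$$R^\star\to p(1-p)\frac\theta\pi+\frac{p^2}2,\qquad R^{\rm MI}-R^\star\to(1-p)^2\frac\alpha\pi .$$
With the correlation $0.65$ and missing rate $0.25$ used by Muller et al. (2025), the error rises from $8.3\%$ to $10.3\%$. The ratio of the two risks tends to $2$ as $p\to0$ and then $\theta\to0$.

**Worse than a coin flip.** Take $\mu=0$, $\beta_0^\star=0$, any $\lambda>0$, and
$$\Sigma=\begin{pmatrix}1&-1/4&-1/4\\-1/4&1&-4/5\\-1/4&-4/5&1\end{pmatrix},\qquad\beta^\star=\lambda\begin{pmatrix}14\\25\\25\end{pmatrix}.$$
The leading minors of $\Sigma$ are positive. Suppose that one input, chosen uniformly at random, is observed. Since $\Sigma\beta^\star=\frac32\lambda(1,1,1)^\top$, the Bayes rule is $\mathbf 1\{X_j\ge0\}$ on each pattern, with the same risk $R^\star<1/2$.

Here $\langle w,G\rangle$ is a positive multiple of $X_1+X_2+X_3$, whose covariances with the three inputs are $1/2$, $-1/20$ and $-1/20$. By Proposition 3.3, $g^{\rm MI}$ is the opposite of the Bayes rule on two of the three patterns. Hence
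$$R^{\rm MI}=\tfrac12+\tfrac13\big(\tfrac12-R^\star\big)>\tfrac12 .$$
By continuity, $R^{\rm MI}>1/2$ still holds if a small proportion of complete observations is added, which makes the imputation model identifiable.

## 4. Risk under Gaussian Pattern Mixtures

We now consider the setting of the approximation theorem of Muller et al. (2025), which includes mechanisms that are missing not at random.

**Assumption 4.1 (GPMM).** For each pattern $m$, the law of $X$ given $M=m$ is $\mathcal N(\mu_m,\Sigma_m)$ with $\Sigma_m$ positive definite.

**Theorem 4.2.** *(i) Under Assumptions 3.1 and 4.1, $R^{\rm PbP}\le2R^\star$. If the classes are balanced on every pattern, then $R^{\rm PbP}=R^\star$.*

*(ii) For every $\varepsilon\in(0,1)$, there is a model with two inputs and two patterns, satisfying Assumptions 3.1 and 4.1, such that*
$$R^{\rm PbP}=R^\star\le\varepsilon\qquad\text{and}\qquad R^{\rm MI}\ge1-\varepsilon .$$

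The proof is in Appendix A.5. Muller et al. (2025) show that a good logistic approximation exists on each pattern, whereas part (i) concerns the one that maximum likelihood selects. We do not claim that its factor $2$ is sharp. What matters here is that, unlike $c(q)$, it stays bounded for rare outcomes. Part (ii) holds even though the imputation uses the true conditional law on each pattern.

## 5. Conclusion

Omitting the labels from multiple imputation harms classification, even with unlimited data and an exact imputation model. For logistic models with Gaussian MCAR inputs, the worst-case cost at small Bayes risk is the factor $c(q)$, and under GPMM the cost is unbounded. These results support the recommendation of Muller et al. (2025) to impute with the labels, and show that it also applies when only the predicted class is of interest. They also indicate that benchmarks should include imbalanced classes, since a balanced design hides the threshold shift.

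We have not determined whether the quadratic term in Theorem 3.4(ii) can be removed for $q_0<q<1/2$. Our results concern large-sample limits and do not address the estimation error of PbP on infrequent patterns.

## A. Proofs

Throughout, $Z$ is standard normal, $L$ is an independent variable with distribution function $\sigma$, and $\kappa=\mathbb E|Z|=\sqrt{2/\pi}$. We use the fact that $L$ is a Gaussian scale mixture: it has the law of $SZ_0$, with $Z_0$ standard normal and $S>0$ independent of $Z_0$ (Andrews & Mallows, 1974).

**Lemma A.1.** *Fix $q\in(0,1/2]$. For $s\ge0$, let $f_s$ be the density of $Z+sL$, define $\tau(s)$ by $\mathbb P[Z+sL>\tau(s)]=q$, and set $h(s)=f_s(\tau(s))$.*

*(a) For $s>0$, $\ \mathbb E\,\sigma\big(\frac{Z-\tau(s)}s\big)=q$ and $\mathbb E\big[Z\sigma\big(\frac{Z-\tau(s)}s\big)\big]=h(s)$.*

*(b) The function $h$ decreases continuously and strictly from $\varphi(t)$ to $0$. The function $\tau$ is nondecreasing with $\tau(0)=t$, and $\tau h$ is nonincreasing.*

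*(c) With $\nu=\mathbb EL^2/2$, as $s\to0$, $\ \tau(s)=t(1+\nu s^2)+O(s^4)$ and $h(s)=\varphi(t)(1-\nu s^2)+O(s^4)$.*

*Proof.* The first identity in (a) is the definition of $\tau(s)$, and the second follows by Gaussian integration by parts. We also have $h(s)\le1/(4s)$, since $\sigma'\le1/4$.

The function $(s,x)\mapsto\mathbb E\bar\Phi(x-sL)$ is smooth and even in $s$, so $\tau$ and $h$ are smooth and even by the implicit function theorem. Put $\xi=\tau(s)-sL$. Taylor expansion of $\mathbb E\bar\Phi(\xi)=q$ and of $h=\mathbb E\varphi(\xi)$ gives (c).

For (b), let $\mathbb E_*$ denote expectation weighted by $\varphi(\xi)/h$. Differentiating the same two identities gives, for $s>0$,
$$\tau'=\mathbb E_*L,\qquad s\,h'/h=-\operatorname{Var}_*(\xi)<0 .$$
Since $\tau\ge0$, we have $\varphi(\tau-sl)\ge\varphi(\tau+sl)$ for $l\ge0$, and so $\tau'\ge0$.

Let $\psi=-f_s'/f_s$. Then $\psi(\tau)=\mathbb E_*\xi=\tau-s\tau'$ and $\psi'(\tau)=1-\operatorname{Var}_*(\xi)$. Therefore
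$$s\,(\tau h)'/h=\tau\psi'(\tau)-\psi(\tau).$$
As $Z+sL$ is a Gaussian scale mixture, $y\mapsto f_s(\sqrt y)$ is a mixture of exponentials and hence log-convex. Equivalently, $\psi(x)/x$ is nonincreasing on $(0,\infty)$. The last display is thus nonpositive when $\tau>0$, and it vanishes when $\tau=0$. ∎

The next three lemmas use the setting of Section 3.1, where $\tau=\tau(s)$. We may take $Y=\mathbf 1\{U+sL>\tau\}$, with $U=\langle u,G\rangle$ and $L$ independent of $(G,M)$. Let $Y_0=\mathbf 1\{U>t\}$ be the noiseless label of the same prevalence. For fixed $q$, as $s\to0$,
$$\mathbb P[Y\ne Y_0]\le\varphi(0)\big(\tau-t+s\,\mathbb E|L|\big)=O(s).\tag{3}$$
Write $x_\perp=x-\langle x,u\rangle u$, and define $\theta_m\in[0,\pi/2]$ by $\cos\theta_m=\|P_mu\|$. Then
$$\langle P_mu,u\rangle=\cos^2\theta_m,\qquad\|(P_mu)_\perp\|=\sin\theta_m\cos\theta_m .\tag{4}$$

**Lemma A.2.** *Let*
$$I_t(\theta)=\int_0^\theta e^{-(t^2\tan^2\omega)/2}\,d\omega,\qquad B(\theta)=\kappa\varphi(t)I_t(\theta).$$
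*The Bayes risk for predicting $Y_0$ on pattern $m$ is $B(\theta_m)$, and $R_m^\star\ge B(\theta_m)$. The function $B$ is increasing and concave, with $B(\pi/4)=q(1-q)$ and $B(\pi/2)=q$.*

*Proof.* The formula is a classical one: $B(\theta)=2T(t,\tan\theta)$ in the notation of Owen (1956). To derive it, set $\theta=\theta_m$ and $U_\pm=\langle P_mu,G\rangle\pm\langle u-P_mu,G\rangle$. These are standard normal with correlation $\cos2\theta$, and $U_+=U$.

The Bayes rule for $Y_0$ errs when $t$ lies between $U_+$ and $(U_++U_-)/2$. By symmetry, this has half the probability that $t$ lies between $U_-$ and $U_+$. The Bayes risk is therefore $q-\mathbb P[U_+>t,U_->t]$, which equals $0$, $q(1-q)$ and $q$ at $\theta=0$, $\pi/4$ and $\pi/2$.

The derivative of a standard bivariate normal orthant probability with respect to the correlation is the joint density at the corner (Plackett, 1954). The derivative of the risk in $\theta$ is thus $\pi^{-1}e^{-t^2/(2\cos^2\theta)}=B'(\theta)$, which is positive and nonincreasing on $[0,\pi/2)$.

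It remains to compare $Y$ with $Y_0$. We have
$$\eta_m^\star=F_m(\langle P_mu,G\rangle-\tau),\tag{5}$$
where $F_m$ is the distribution function of the symmetric variable $Z\sin\theta_m+sL$. So the Bayes rule on pattern $m$ is $g=\mathbf 1\{\langle P_mu,G\rangle\ge\tau\}$, and $\chi(U)=\mathbb E[g\mid U]$ is nondecreasing in $U$. Since $\mathbb EY_0=\mathbb EY$,
$$\mathbb P[g\ne Y]-\mathbb P[g\ne Y_0]=2\,\mathbb E[g(Y_0-Y)]=2\,\mathbb E\big[(\chi(U)-\chi(t))(Y_0-\mathbb E[Y\mid U])\big]\ge0 .$$
Hence $R_m^\star\ge\mathbb P[g\ne Y_0]\ge B(\theta_m)$. ∎

For $a>0$, define the norm
$$N_a(x)=\big(a^2\langle x,u\rangle^2+\max\{a,\kappa\}^2\|x_\perp\|^2\big)^{1/2}.$$

**Lemma A.3.** *If $t>0$, then $\varphi(t)N_t(u-w)\le\max\{1,H(t)\}\,R^\star$.*

*Proof.* By (4), $N_t(u-P_mu)=n_t(\theta_m)$, where
$$n_t(\theta)=\sin\theta\,\big(t^2\sin^2\theta+\max\{t,\kappa\}^2\cos^2\theta\big)^{1/2}.$$
Since $u-w=\mathbb E[u-P_Mu]$, Jensen's inequality and Lemma A.2 reduce the claim to
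$$\varphi(t)\,n_t(\theta)\le\max\{1,H(t)\}\,B(\theta),\qquad0\le\theta\le\pi/2.\tag{6}$$

First let $t=t_c\approx0.752$, so that (6) reads $n_t\le\kappa I_t$. Both sides vanish at $\theta=0$, and both equal $t_c$ at $\theta=\pi/2$ because $H(t_c)=1$. With $k=1-t_c^2/\kappa^2\in(0,1/2)$, we have $n_t(\theta)=\kappa\sin\theta\sqrt{1-k\sin^2\theta}$. In terms of $y=\tan^2\theta$,
$$\log\frac{\kappa I_t'(\theta)}{n_t'(\theta)}=-\frac{t_c^2y}2+\frac12\log\big(1+(1-k)y\big)+\log\frac{1+y}{1+(1-2k)y}.$$
Each term is concave in $y$ and vanishes at $y=0$. So the set where the sum is nonnegative is an interval starting at $0$. Hence $\kappa I_t-n_t$ is first nondecreasing and then nonincreasing. It vanishes at both ends, so it is nonnegative.

If $t<t_c$, then $n_t\le n_{t_c}\le\kappa I_{t_c}\le\kappa I_t$, which is (6).

If $t>t_c$, then (6) reads $n_t(\theta)/t\le I_t(\theta)/I_t(\pi/2)$. The left side is nonincreasing in $t$. The right side is nondecreasing in $t$, because raising $t$ multiplies the integrand by a decreasing function of $\omega$. So this case also follows from $t=t_c$. ∎

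**Lemma A.4.** *Let $a>0$, $\|z\|\le1$ and $\Delta=u-z$. Let $P$ be an orthogonal projection, and set $r_x=\|P(u-x\Delta)\|$. Then*
$$\mathbb P\big[\mathbf 1\{\langle Pu,G\rangle\ge a\}\ne\mathbf 1\{\langle Pz,G\rangle\ge a\}\big]\le N_a(\Delta)\int_0^1\frac{\varphi(a/r_x)}{r_x^2}\,dx,$$
*where the integrand is $0$ if $r_x=0$.*

*Proof.* We first show that, for all real $\mu_1,\mu_2$,
$$\mathbb E|\mu_1+\mu_2Z|\le(\mu_1^2+\kappa^2\mu_2^2)^{1/2}.\tag{7}$$
By symmetry and scaling, it suffices to treat $\mathbb E|x+Z|=x(2\Phi(x)-1)+\kappa e^{-x^2/2}$ for $x\ge0$. The square $[-x,x]^2$ lies in the disc of radius $x\sqrt2$, so $(2\Phi(x)-1)^2\le1-e^{-x^2}$. The Cauchy–Schwarz inequality now gives (7).

Put $y_x=P(u-x\Delta)$ and $n=P\Delta$. If the two indicators differ, the affine process $x\mapsto\langle y_x,G\rangle$ takes the value $a$ on $[0,1]$, necessarily at a point where $r_x>0$. By Rice's formula for Gaussian processes with $C^1$ paths and nondegenerate marginals (Azaïs & Wschebor, 2009, Chapter 3), the expected number of such points is
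$$\int_0^1\frac{\varphi(a/r_x)}{r_x}\,\mathbb E\big[|\langle n,G\rangle|\ \big|\ \langle y_x,G\rangle=a\big]\,dx .$$

Let $\ell=(\|n\|^2r_x^2-\langle n,y_x\rangle^2)^{1/2}$. This is the area of the parallelogram spanned by $Pu$ and $P\Delta$, so $\ell\le\|\Delta_\perp\|$. Given $\langle y_x,G\rangle=a$, the variable $\langle n,G\rangle$ is normal with mean $a\langle n,y_x\rangle/r_x^2$ and variance $\ell^2/r_x^2$. By (7) and $r_x\le1$, the square of the conditional expectation is at most
$$\frac{a^2\|n\|^2-a^2\ell^2/r_x^2+\kappa^2\ell^2}{r_x^2}\le\frac{a^2\|\Delta\|^2+(\kappa^2-a^2)_+\|\Delta_\perp\|^2}{r_x^2}=\frac{N_a(\Delta)^2}{r_x^2}.$$
The lemma follows. ∎

### A.1. Proof of Proposition 3.3

The formula for $g^\star$ follows from (5). The whitened imputed input is $G^\circ=P_MG+(I-P_M)G'$, where $G'$ is an independent standard Gaussian vector. It is standard Gaussian and independent of $M$. Lemma A.1(a) gives $\mathbb E[YG]=h(s)u$, and $M$ is independent of $(G,Y)$. Therefore
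$$\mathbb EY=q,\qquad\mathbb E[YG^\circ]=h(s)\,w .$$
By the score equations and strict convexity, a logistic function $\eta(G^\circ)$ is the fitted one if and only if $\mathbb E\eta(G^\circ)=q$ and $\mathbb E[\eta(G^\circ)G^\circ]=h(s)w$.

If $\rho=0$, the solution is the constant $q$. In that case $\mathbb E\|P_Mu\|^2=\langle w,u\rangle=0$, so $\eta^\star=q$ as well.

If $\rho>0$, Lemma A.1(b) provides a unique $s^\circ\ge s$ such that
$$h(s^\circ)=\rho\,h(s).\tag{8}$$
Set $\tau^\circ=\tau(s^\circ)$. By Lemma A.1(a), the function $\sigma\big((\langle v,G^\circ\rangle-\tau^\circ)/s^\circ\big)$ solves the score equations. Lemma A.1(b) gives $t\le\tau\le\tau^\circ$ and $\tau^\circ h(s^\circ)\le\tau h(s)$, that is, $\tau^\circ\le\tau/\rho$.

Finally, given the observed entries on pattern $m$, the variable $\langle v,G^\circ\rangle$ is symmetric about $\langle P_mv,G\rangle$. So the average (1) is at least $1/2$ exactly when $\langle P_mv,G\rangle\ge\tau^\circ$. ∎

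### A.2. Proof of Theorem 3.4

We may assume $\rho>0$. Then $\langle w,u\rangle=\mathbb E\cos^2\theta_M>0$, so the angle $\alpha$ between $u$ and $v$ lies in $[0,\pi/2)$. Write $v=u\cos\alpha+e\sin\alpha$, where $e$ is a unit vector orthogonal to $u$ (take $e=0$ if $\alpha=0$).

For $a\in[0,\pi/2)$ and $\theta\in[0,\pi/2]$, convexity of the tangent gives
$$k_a(\theta):=\cos^2\theta\tan a-\sin\theta\cos\theta\ \ge\ a-\theta .\tag{9}$$
Set $D_m=\cos^2\theta_m\tan\alpha-\langle P_mu,e\rangle$. By (4) and $\mathbb E[P_Mu]=\rho v$,
$$\mathbb ED_M=0,\qquad D_m\ge k_\alpha(\theta_m).\tag{10}$$

**Balanced classes: $q=1/2$.** Here $\tau=\tau^\circ=0$. We first remove the label noise. Write $L=SZ_0$ and condition on $S$. Append $Z_0$ to $G$ as a coordinate that every $P_m$ sends to zero, and replace $u$ by the unit vector along $(u,sS)$. This multiplies all the vectors $P_mu$, and hence $w$, by the same positive number. Both classifiers are unchanged. It therefore suffices to prove the bound for $Y=\mathbf 1\{\langle u,G\rangle>0\}$ and arbitrary orthogonal projections $P_m$, and then to average over $S$.

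In this setting $\pi R_m^\star=\theta_m$. Let $\gamma_m=\pi R_m^{\rm MI}$, which is the angle between $u$ and $P_mv$ when $P_mv\ne0$. If $\alpha=0$, the classifiers coincide. For $\alpha>0$ we prove
$$\gamma_m\le2\theta_m+D_m .\tag{11}$$
Averaging (11) and using (10) gives $R^{\rm MI}\le2R^\star$. We drop the index $m$.

*Case 1: $\langle Pu,v\rangle>0$.* Then $\gamma<\pi/2$, and $\sin\gamma$ is the distance from $u$ to the line spanned by $Pv$. Hence
$$\sin^2\gamma\le\|u-Pv\cos\alpha\|^2=\sin^2\theta+\|P(u-v\cos\alpha)\|^2\le\sin^2\theta+\sin^2\alpha .$$
If $\theta+\alpha\le\pi/2$, the right side is at most $\sin^2(\theta+\alpha)$, the difference being $2\sin\theta\sin\alpha\cos(\theta+\alpha)$. So $\gamma\le\theta+\alpha$, and this also holds trivially if $\theta+\alpha>\pi/2$. Since $D\ge\alpha-\theta$ by (9) and (10), we obtain (11).

*Case 2: $\langle Pu,v\rangle\le0$.* The classifier $1-g^{\rm MI}$ cannot beat the Bayes rule, so $\gamma\le\pi-\theta$. It is enough to show that $3\theta+D\ge\pi$. The case hypothesis reads $\langle Pu,e\rangle\le-\cos^2\theta\cot\alpha$, and thus
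$$D\ge\cos^2\theta\,(\tan\alpha+\cot\alpha).$$

If $\theta\ge\pi/4$, then $3\theta+D\ge3\theta+2\cos^2\theta$. This function is increasing and equals $3\pi/4+1>\pi$ at $\pi/4$.

If $\theta<\pi/4$, the case hypothesis and (4) give $0<\cot\alpha\le\tan\theta<1$. Hence $D\ge\cos^2\theta(\tan\theta+\cot\theta)=\cot\theta$. The function $3\theta+\cot\theta$ is smallest where $\sin^2\theta=1/3$. At that point it exceeds $3\sin\theta+\cot\theta=\sqrt3+\sqrt2>\pi$. This proves (11).

**A common bound for $q<1/2$.** Put $z=(\tau/\tau^\circ)v$ and $\Delta=u-z$. By Proposition 3.3, $z$ lies on the segment from $w$ to $v$, and $g^{\rm MI}=\mathbf 1\{\langle P_mz,G\rangle\ge\tau\}$ on pattern $m$. The excess risk on that pattern is
$$\mathcal E_m:=R_m^{\rm MI}-R_m^\star=\mathbb E\big[|2\eta_m^\star-1|\,\mathbf 1\{g^{\rm MI}\ne g^\star\}\mid M=m\big].\tag{12}$$
By Lemma A.4, with $r_x=\|P_m(u-x\Delta)\|\le1$,
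$$\mathcal E_m\le N_\tau(\Delta)\int_0^1\frac{\varphi(\tau/r_x)}{r_x^2}\,dx .\tag{13}$$

**Rare outcomes: $q\le q_0$.** Here $\tau\ge t\ge\sqrt2$, and $c(q)\ge1+H(\sqrt2)>3.6$. We always have
$$R^{\rm MI}\le q+\mathbb P[g^{\rm MI}=1]\le q+\bar\Phi(\tau)\le2q .$$
So we may assume $R^\star/q<0.6$.

The functions $x\varphi(x)$ and $x^2\varphi(x)$ decrease on $[\sqrt2,\infty)$, and $N_\tau=\tau\|\cdot\|$. Hence (13) gives
$$\mathcal E_m\le\tau\varphi(\tau)\|\Delta\|\le t\varphi(t)\|\Delta\|=qH(t)\|\Delta\| .$$
It remains to prove $\|\Delta\|\le R^\star/q$. By convexity, $\|\Delta\|\le\max\{\|u-w\|,\|u-v\|\}$. Lemma A.3 gives $\|u-w\|\le R^\star/q$, and $\|u-v\|\le\alpha$. So it suffices to show $\alpha\le R^\star/q$.

Let $a=\min\{\alpha,0.6\}$. We claim that
$$a-k_a(\theta)\le B(\theta)/q,\qquad0\le\theta\le\pi/2 .\tag{14}$$
For $\theta\le\pi/4$, concavity of $B$ gives $B(\theta)/q\ge4(1-q)\theta/\pi\ge\theta$, and (14) follows from (9). For $\theta\ge\pi/4$, we have $B(\theta)/q\ge1-q>0.92$, while
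$$-k_a(\theta)=\frac{\sin(2\theta-a)-\sin a}{2\cos a}\le\frac12\tan\Big(\frac\pi4-\frac a2\Big)\le\frac12-\frac a\pi .$$
Thus $a-k_a(\theta)\le\frac12+0.6(1-1/\pi)<0.91$, which proves (14).

By (10), $\mathbb Ek_a(\theta_M)\le\mathbb Ek_\alpha(\theta_M)\le0$. Averaging (14) and using Lemma A.2 gives $a\le R^\star/q<0.6$. Hence $\alpha=a\le R^\star/q$, which completes part (i).

**Intermediate prevalence: $q_0<q<1/2$.** All constants in this step are absolute, because $0<t<\sqrt2$ and $q>q_0$. Since $R^{\rm MI}\le1$, we may assume that $R^\star$ is below any fixed positive constant.

Concavity of $B$ gives $B(\theta)\ge2q\theta/\pi$, so $\mathbb E\theta_M=O(R^\star)$. Consequently
$$1-\rho\le\|u-w\|\le\mathbb E\sin\theta_M=O(R^\star).$$
Next, $0\le q-\bar\Phi(\tau)\le\mathbb P[Y\ne\mathbf 1\{U\ge\tau\}]\le R^\star$, so $\tau-t=O(R^\star)$.

As $z$ lies between $w$ and $w/\rho$, we have $0\le\langle\Delta,u\rangle\le\langle u-w,u\rangle$ and $\|\Delta_\perp\|\le\|w_\perp\|/\rho$. Hence $\|\Delta\|=O(R^\star)$ and $N_t(\Delta)\le N_t(u-w)/\rho$. Combining $N_\tau(\Delta)\le N_t(\Delta)+(\tau-t)\|\Delta\|$ with Lemma A.3, we obtain
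$$\varphi(\tau)N_\tau(\Delta)\le\max\{1,H(t)\}R^\star+O\big((R^\star)^2\big).\tag{15}$$

If $\theta_m\le\pi/4$, then $r_x\ge\cos\theta_m-\|\Delta\|\ge1/2$, and (13) yields
$$\mathcal E_m\le\varphi(\tau)N_\tau(\Delta)\big(1+O(\theta_m+\|\Delta\|)\big).$$
By (15), these patterns contribute at most $\max\{1,H(t)\}R^\star+O((R^\star)^2)$ to the excess risk.

If $\theta_m>\pi/4$, the function $F_m$ in (5) is $\sqrt2\,\varphi(0)$-Lipschitz, and $F_m(0)=1/2$. When the classifiers disagree, $|\langle P_mu,G\rangle-\tau|\le|\langle P_m\Delta,G\rangle|$. So (12) gives $\mathcal E_m=O(\|\Delta\|)=O(R^\star)$. By Markov's inequality, these patterns have total probability $O(R^\star)$, so they contribute $O((R^\star)^2)$. Together with part (i), this proves part (ii). ∎

### A.3. Proof of Theorem 3.5

Fix $\theta\in(0,\pi/2]$ and an orthonormal basis $(u,e)$ of $\mathbb R^2$. Let $n=u\cos\theta+e\sin\theta$, $X_1=\langle u,G\rangle$ and $X_2=\langle n,G\rangle$. Each input is missing independently with probability $p$. Take
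$$\mathbb P[Y=1\mid X]=\sigma\big((X_1-\tau(s))/s\big),\qquad s=p^2,$$
so that the prevalence is $q$. We let $p\to0$.

The angle $\theta_m$ is $0$ when $X_1$ is observed, $\theta$ when only $X_2$ is observed, and $\pi/2$ when nothing is observed. Lemma A.2 and (3) give
$$R^\star=pB(\theta)+O(p^2).$$
Moreover $w=(1-p)(u+p\cos\theta\;n)$. This gives (2), and
$$\rho=1-p\sin^2\theta+O(p^2),\qquad\alpha=p\sin\theta\cos\theta+O(p^2).$$
By (8) and Lemma A.1, $s^\circ\to0$ and $\nu(s^\circ)^2=p\sin^2\theta+O(p^2)$. Hence $\tau^\circ=t(1+p\sin^2\theta)+O(p^2)$.

On the complete pattern, $g^{\rm MI}=\mathbf 1\{U\cos\alpha+Z\sin\alpha\ge\tau^\circ\}$ with $Z=\langle e,G\rangle$. It differs from $Y_0$ with probability
$$\mathbb E\Big|\Phi\Big(\frac{\tau^\circ}{\cos\alpha}-Z\tan\alpha\Big)-\Phi(t)\Big|=p\,\varphi(t)\sin\theta\;\mathbb E|t\sin\theta-Z\cos\theta|+O(p^2).$$
By (3), this is also the excess risk on the complete pattern, up to $O(p^2)$. That pattern has probability $(1-p)^2$, and the excess risks on the other patterns are nonnegative. Therefore
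$$\liminf_{p\to0}\frac{R^{\rm MI}}{R^\star}\ge1+\frac{\varphi(t)\sin\theta\;\mathbb E|t\sin\theta-Z\cos\theta|}{B(\theta)} .$$

At $\theta=\pi/2$, the right side is $1+H(t)$. As $\theta\to0$, it tends to $2$, because $B(\theta)\sim\kappa\varphi(t)\theta$. Taking the larger of the two, with a diagonal sequence in the second case, gives $R^\star\to0$ and $\liminf R^{\rm MI}/R^\star\ge c(q)$. Theorem 3.4(ii) gives the matching upper limit. ∎

For $q<q_c$ the construction uses $\theta=\pi/2$, and every PbP regression is then well specified. For $q=1/2$, PbP is Bayes optimal by Theorem 4.2(i).

### A.4. Proof of Theorem 3.6

If $\rho=0$, then $g^{\rm MI}=0$. Otherwise, let $Q$ be the probability measure on $\mathbb R$ with density $q^{-1}\sigma((x-\tau^\circ)/s^\circ)\varphi(x)$. By Lemma A.1, (8) and the Mills ratio bound $\varphi(t)/\bar\Phi(t)\le t+1/t$, its mean is
$$h(s^\circ)/q\le\rho\varphi(t)/q\le\rho t+1/t .$$
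Since $\sigma$ is log-concave, the density has the form $e^{-V}$ with $V''\ge1$. Under such a measure, the probability of exceeding the mean by $r\ge0$ is at most $e^{-r^2/2}$ (Ledoux, 2001, Section 2.3). Using $\|P_mv\|\le1$, then $\sigma\ge1/2$ on $[0,\infty)$, and finally $\tau^\circ\ge t$, we get
$$\mathbb P[g^{\rm MI}=1]\le\bar\Phi(\tau^\circ)\le2q\,Q([\tau^\circ,\infty))\le2q\exp\Big(-\tfrac12\big((1-\rho)t-1/t\big)_+^2\Big).$$
Dividing by $q$ proves the inequality.

If $\rho=1$, then $\|P_Mu\|=1$ almost surely, so $P_Mu=u$. As $u$ is proportional to $\Sigma^{1/2}\beta^\star$, the support of $\beta^\star$ is then almost surely contained in $obs(M)$. ∎

### A.5. Proof of Theorem 4.2

**(i)** Condition on $M=m$, and exchange the labels if necessary so that the conditional prevalence $q$ is at most $1/2$. The conditional model satisfies Assumption 3.2 with a constant mask, so Appendix A.1 applies with $w=P_mu$. The function fitted there depends only on $P_mG$, and is therefore also the PbP fit. If $\rho=0$, it is Bayes optimal. Otherwise,
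$$g^{\rm PbP}=\mathbf 1\{\langle v,G\rangle\ge\tau^\circ\},\qquad g^\star=\mathbf 1\{\langle v,G\rangle\ge\tau/\rho\},\qquad t\le\tau^\circ\le\tau/\rho .$$
These classifiers coincide when $q=1/2$, since $\tau=0$.

In general $\mathbb P[g^{\rm PbP}=1]\le q$, so false positives are no more probable than false negatives. Also $g^{\rm PbP}\ge g^\star$. Hence, conditionally on $M=m$,
$$R_m^{\rm PbP}\le2\,\mathbb P[g^{\rm PbP}=0,Y=1]\le2\,\mathbb P[g^\star=0,Y=1]\le2R_m^\star .$$
Averaging over the patterns proves (i).

**(ii)** Let $p=\varepsilon/4$ and $\mathbb P[Y=1\mid X,M]=\sigma(\beta_2X_2)$ with $\beta_2>0$. There are two patterns.

- With probability $1-p$, both inputs are observed. They are jointly Gaussian, centered, with unit variances and correlation $-\gamma$, where $0<\gamma<1$.
- With probability $p$, only $X_1$ is observed. Here $X=\lambda W$, where $W$ is centered Gaussian with unit variances and correlation $1/2$.

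Fix $\beta_2$ large and $\gamma$ close to $1$ so that, on the complete pattern, the Bayes risk is at most $\varepsilon/4$ and the rule $\mathbf 1\{X_1\ge0\}$ has risk at least $1-\varepsilon/4$. Both patterns are balanced, so $R^{\rm PbP}=R^\star\le\varepsilon/2$ for every $\lambda>0$.

The law of $(X^\circ,Y)$ is invariant under $(x,y)\mapsto(-x,1-y)$, so $b_0=0$. Parametrize the slope by $\vartheta=\lambda b$, and denote the logistic loss by $\mathcal L$. As $\lambda\to\infty$, the expected loss converges pointwise to
$$(1-p)\log2+p\,\mathbb E\,\mathcal L\big(\mathbf 1\{W_2>0\},\ \vartheta^\top W^\circ\big),$$
where $W^\circ$ is the imputed version of $W$.

This limit is strictly convex. The score computation of Appendix A.1 applies to it with $s=0$ and $\rho=1/2$, because $\mathbb E[Z\mathbf 1\{Z>0\}]=\varphi(0)=h(0)$. It shows that the minimizer is a positive multiple of $(1,0)$.

When finite convex functions converge pointwise to a function with a unique minimizer, their minimizers converge to it. Hence $b/\|b\|\to(1,0)$, and on the complete pattern $g^{\rm MI}$ converges almost surely to $\mathbf 1\{X_1\ge0\}$. It follows that
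$$\liminf_{\lambda\to\infty}R^{\rm MI}\ge(1-\varepsilon/4)^2>1-\varepsilon,$$
so any sufficiently large $\lambda$ gives the required model. ∎
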